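# Information Loss Does Not Compound in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-invertible layer discards information about its input. Zhang, Liu and Tao argued that $L$ such layers reduce the mutual information bound on the generalization error by an exponentially small factor $\eta^{L/2}$. Two questions decide how far this argument can go: (1) do the losses of successive deterministic layers multiply; and (2) if they do not, how much does a deep network keep?

We answer both for ReLU networks with Gaussian weights, widths comparable to the input dimension $d$, and isotropic Gaussian data. Let $\rho_L$ be the fraction of the input variance that can be recovered from the output. We prove that
$$\rho_L\ge c>0\qquad\text{for every }L\le 2^{(1-\varepsilon)d_{\min}},$$
where $d_{\min}$ is the smallest width and $c$ depends on neither $d$ nor $L$. The exponent in this range of depths is optimal. When the spread of the data is a small constant times its mean, we show that $\rho_L$ is determined by the layer with the fewest active units. One square layer then keeps about half of the variance, and so do $2^{o(d)}$ square layers. Finally, we construct learning algorithms that attain the depth-free mutual information bound up to a constant at all these depths, even though the hidden weights are frozen and concealed from the algorithm.

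## 1 Introduction

Let $S=(Z_1,\dots,Z_n)$ consist of independent draws from a distribution $D$, and let a learning algorithm choose a hypothesis $W$ from $S$. For a loss $\ell$, write
$$R(W)=\mathbb E_{Z\sim D}\,\ell(W,Z),\qquad R_S(W)=\frac1n\sum_{i=1}^n\ell(W,Z_i).$$
The expected generalization error is $G=\mathbb E[R(W)-R_S(W)]$. If $\ell(W,Z)$ is $\sigma$-sub-Gaussian in $Z$ for each fixed $W$, then [2, 3]
$$|G|\le\sqrt{\frac{2\sigma^2}{n}I(S;W)}.\tag{1}$$

Zhang, Liu and Tao [1] proposed to sharpen (1) for a network $W=(w,h)$ with hidden weights $w$ and output layer $h$. Let $T_k$ be the sample after $k$ layers. Given $w$, they attach to each non-invertible layer an *information loss factor* $\eta_k<1$, by which the information shared with $h$ shrinks from $T_{k-1}$ to $T_k$. With $\eta^L=\mathbb E\prod_k\eta_k$, their bound is
$$G\le\eta^{L/2}\sqrt{\frac{2\sigma^2}{n}I(S;W)}.\tag{2}$$
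They conclude that $G$ decays exponentially with depth.

This conclusion requires that the factors $\eta_k$ do not tend to one. He and Goldfeld [4] obtain such factors by adding dropout or noise to each layer. They also observe that a deterministic layer has contraction coefficient one when the input distribution is chosen adversarially. This leaves open the situation of [1], where the layers are deterministic and the data distribution is fixed. There a single layer can contract by a constant factor, and the question is whether the contraction repeats.

The known formulas for information in random multilayer networks [5, 6] fix the depth before the width tends to infinity. Results on injectivity [8, 9] concern expanding networks that lose nothing. To our knowledge, no depth-uniform lower bound on the recoverable variance was known for random ReLU networks that do lose information.

We show that the contraction does not repeat. For Gaussian ReLU networks of width comparable to $d$, there are learning algorithms with
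$$\eta^L\ge c\qquad\text{and}\qquad G\ge c\sqrt{\frac{2\sigma^2}{n}I(S;W)}$$
at every depth up to $2^{(1-\varepsilon)d_{\min}}$. At constant width $d$, the network typically outputs zero once $L\gg2^d$. As a result, the best depth-independent value of $\eta$ in our setting is $1-2^{-(1+o(1))d}$.

The main step holds for general data distributions. We prove that the output of layer $L$ determines the output of layer $k$ up to an error $e^{-\lambda k}$, with a rate that does not depend on $L$.

Section 2 describes the model. Section 3 states the results on information loss, and Section 4 applies them to the generalization error. Section 5 discusses the mechanism and earlier work. The proofs are collected in Section 6, and Section 7 concludes.

## 2 Random Feature Mappings and Oblivious Learning Algorithms

Fix widths $d_0=d,d_1,\dots,d_L$. The matrices $w_k\in\mathbb R^{d_k\times d_{k-1}}$ have independent $N(0,2/d_k)$ entries, and
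$$f_0(x)=x,\qquad f_k(x)=\big(w_kf_{k-1}(x)\big)_+ .$$
Thus $T_k=(f_k(Z_1),\dots,f_k(Z_n))$. Let $A_k(x)$ be the set of positive coordinates of $f_k(x)$, and let $d_{\min}=\min_{k\ge1}d_k$.

**Definition 1 (Regular architecture).** Let $K\ge2$. An architecture is *$K$-regular* if $d/K\le d_k\le Kd$ for all $k$ and $\log_2L\le(1-1/K)d_{\min}$.

If $h$ is computed from $(w,T_L)$, then $I(T_k;h\mid w)$ is the same for every $k$, and contraction fails for a trivial reason. We exclude this case, which makes our lower bounds stronger.

**Definition 2 (Oblivious algorithm).** A learning algorithm is *oblivious* if the hidden weights $w$ are independent of $(S,h)$. Its loss may be any measurable function of $(w,h,f_L(Z))$.

Except where stated otherwise, the data are
$$Z=\mu+\frac{s}{\sqrt d}\,g,\qquad g\sim N(0,\mathrm{Id}),\qquad\|\mu\|^2+s^2=1,\quad0<s\le1.\tag{3}$$
Since $f_L$ is positively homogeneous, this covers every nondegenerate isotropic Gaussian. Centered data correspond to $s=1$.

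In this setting a narrowing layer does contract. Write $Z_1$ in a uniformly random orthonormal basis. Its coordinates are independent, so the increments in the chain rule for $I(h;Z_1)$ increase on average. For $d_1<d$, this gives Han's inequality
$$I(h;f_1(Z_1)\mid w)\le\frac{d_1}{d}\,I(h;Z_1)$$
for every oblivious algorithm. For the widths $d,\ d/2,\ d,\ d/2,\dots$, multiplying these single-layer factors would predict $\eta^L\le2^{-L/2}$.

We measure what the whole network keeps by
$$\hat g=\mathbb E[g\mid w,f_L(Z)],\qquad\rho_L=\frac1d\,\mathbb E\|\hat g\|^2=1-\frac1d\,\mathbb E\|g-\hat g\|^2 .$$
We compare it with
$$r_L=\frac1d\,\mathbb E\min(d,B_1,\dots,B_L),$$
where the $B_k\sim\mathrm{Bin}(d_k,1/2)$ are independent. As long as the signal is nonzero, $B_k$ has the law of the number of active units in layer $k$.

## 3 Information Loss in Deep ReLU Networks

A *replica* $Z'$ of $Z$ is a conditionally independent copy of $Z$ given $(w,f_L(Z))$. Thus $f_L(Z')=f_L(Z)$, and $(w,Z')$ has the same law as $(w,Z)$. Our first result says that the two inputs have almost merged after a bounded number of layers.

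**Theorem 1 (proved in 6.1).** *For each $K$ there are $\lambda,c,C>0$ with the following property. Let the architecture be $K$-regular, let $Z$ be any random vector independent of $w$, and let $k\ge1$. With probability at least*
$$1-Ce^{-ck}-Ce^{-cd}-2\,\mathbb P\big(\|Z\|\notin[\tfrac12,2]\big),$$
*the following hold simultaneously for all $k\le j\le L$:*
$$\|f_j(Z)-f_j(Z')\|\le e^{-\lambda j},\qquad|A_j(Z)\,\triangle\,A_j(Z')|\le\frac{3d}{j^2}.$$

For Gaussian data of small spread, this leads to a sharp formula in which a minimum over layers replaces the product.

**Theorem 2 (proved in 6.2).** *For each $K$ and $\varepsilon>0$ there are $s_0>0$ and $d_*$ such that, for every $K$-regular architecture with $d\ge d_*$ and all data (3) with $s\le s_0$,*
$$|\rho_L-r_L|\le\varepsilon .$$

The threshold $s_0$ depends on neither $d$ nor $L$. Binomial tail estimates give the following limits as $d\to\infty$.

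- For constant width $d$ and $\log L=o(d)$, we have $r_L\to1/2$.
- For the alternating widths $d,\ d/2,\ d,\dots$ and $\log L=o(d)$, we have $r_L\to1/4$.
- For constant width $d$ and $L=2^{\nu d}$ with $0<\nu<1$, the limit is the root $r\in(0,1/2)$ of $H_2(r)=1-\nu$, where $H_2$ is the binary entropy in bits.

A positive fraction survives without any restriction on the spread.

**Theorem 3 (proved in 6.3).** *For each $K$ there are $c>0$ and $d_*$ such that $\rho_L\ge c$ for every $K$-regular architecture with $d\ge d_*$ and all data (3), including centered data.*

These results bound the information loss factors of [1] from below.

**Corollary 1 (proved in 6.4).** *For every $n$ and $t>0$ there is an oblivious algorithm with $I(S;W)=\frac d2\log(1+t)$ and*
$$I(T_L;h\mid w)\ge\frac{\rho_L}{1+t}\,I(S;W).$$
*Consequently, any valid information loss factors for this algorithm satisfy $\eta^L\ge\rho_L/(1+t)$.*

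## 4 Depth-Independent Lower Bound on the Generalization Error

Corollary 1 shows that the right side of (2) need not decay. The generalization error itself need not decay either.

**Theorem 4 (proved in 6.5).** *Consider any architecture, data (3), any $n\ge1$, and any $t>0$ with $2t^2<\rho_L$. There are an oblivious algorithm with $h\in\{-1,1\}^d$ and $I(S;W)=\Theta(t^2d)$, and a bounded nonnegative loss that is $\sigma$-sub-Gaussian with $\sigma=1$, such that*
$$G\ge(\rho_L-2t^2)\sqrt{\frac{2\sigma^2}{n}I(S;W)} .$$

By Theorem 3, the bound (1) can therefore be improved by at most a constant factor on regular architectures. By Theorem 2, at constant width and subexponential depth it cannot be improved by more than a factor $2+o(1)$.

Decay does begin at exponential depth, through the familiar event that all units of some layer are inactive [16].

**Proposition 1 (proved in 6.6).** *Let all widths equal $d$. For every data distribution, every oblivious algorithm, and every loss that is $\sigma$-sub-Gaussian in $Z$ for each $W$,*
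$$|G|\le\sqrt2\,(1-2^{-d})^{L/2}\sqrt{\frac{2\sigma^2}{n}I(S;W)} .$$

This elementary rate is essentially optimal. Suppose that (2), multiplied by an absolute constant $C_0$, holds with one value of $\eta$ for all depths and all oblivious algorithms on centered Gaussian data at width $d$. Take $L=\lfloor2^{(1-1/K)d}\rfloor$. Theorems 3 and 4 give $C_0\eta^{L/2}\ge c/2$, so $1-\eta=O_K(1/L)$. Since $K$ is arbitrary, $1-\eta\le2^{-(1-o(1))d}$.

## 5 Discussions

### 5.1 Why the Losses Stop

The proof of Theorem 1 compares two effects. First, the angles between inputs shrink with depth, so typical inputs use only $e^{o(k)d}$ activation patterns in the first $k$ layers. Second, on each pattern the network contracts volumes of dimension proportional to $d$ by a factor $e^{-ckd}$. The typical outputs of layer $k$ therefore form a very thin set, and the random kernels of the later layers rarely identify two distant points of it.

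The covering argument follows the use of volume contraction in the dimension theory of attractors and self-affine sets [13, 14]. The additional difficulty here is that the later layers are nonlinear and may be exponentially many. A backward induction replaces all of them by $e^{O(d)}$ random subspaces.

### 5.2 The Relationship to Inversion of Random Networks

Aubin et al. [7] derive a perfect recovery threshold at fixed depth by counting active units, and it is also a minimum over layers. Such a count gives the rank of the Jacobian. It does not control the mean square error when exact recovery is impossible. For example, a square layer with absolute value activation has a Jacobian of full rank, yet $\hat g=0$ for centered data by symmetry.

Chen and Xia [6] prove a variational formula for the free energy at each fixed depth, for smooth bounded activations and a noisy output. Matzberger and Prochno [10] show that, at infinite width, depth amplifies output noise by a factor of order $L$ in worst-case recovery. Our results concern exact outputs, as in [1], and make no claim of robustness to noise.

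Our networks are fully connected and have no biases. The loss in Theorem 4 uses the posterior mean $\hat g$, which we do not claim to be efficiently computable. The constant in Theorem 3 has not been optimized.

## 6 Proofs

Throughout, $c$ and $C$ denote positive constants that depend only on $K$, and $o(1)$ refers to $d\to\infty$. When proving a failure probability $Ce^{-ck}+Ce^{-cd}$, we may assume that $k$ and $d$ exceed any given constant. Conditions on layers beyond $L$ are void. We use three standard facts.

- A set with at most $N$ elements has at most $(eN/u)^u$ subsets of size at most $u$, for real $0<u\le N$.
- The operator norms satisfy $\mathbb P(\|w_j\|>C+u)\le e^{-cdu^2}$.
- For a square-integrable $Y=Y(w,Z)$ and a replica $Z'$,
$$\mathbb E\big\|Y-\mathbb E[Y\mid w,f_L(Z)]\big\|^2=\tfrac12\,\mathbb E\|Y(w,Z)-Y(w,Z')\|^2.\tag{4}$$

### 6.1 Proof of Theorem 1

A *pattern* is a set $a$ of hidden units, and $a_j$ is its part in layer $j$. It is *live* if every $a_j$ is nonempty. Let $[a_j]$ be the coordinate projection onto $a_j$, and define
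$$J^a_{i\to j}=[a_j]w_j\cdots[a_{i+1}]w_{i+1},\qquad J^a_j=J^a_{0\to j},\qquad y^a_j(x)=w_jJ^a_{j-1}x .$$
Empty products are the identity. If $A(x)$ is the pattern of $x$, then $f_j(x)=J_j^{A(x)}x$.

Let $\Gamma$ be a uniformly random pattern, independent of everything else. We call the linear network with pattern $\Gamma$ the *gated network*.

A function of $(w,a)$ is *sign-invariant* if it is unchanged by every substitution $w_j\mapsto O_jw_jO_{j-1}$, where the $O_j$ are diagonal sign matrices and $O_0=\mathrm{Id}$. This substitution sends $J^a_{i\to j}$ to $O_jJ^a_{i\to j}O_i$ and $y_j^a$ to $O_jy^a_j$. The next lemma is a form of the symmetrization of Hanin and Nica [11].

**Lemma 1.** *For $x\ne0$ and sign-invariant $\Psi\ge0$,*
$$\mathbb E[\Psi(w,A(x));\,A(x)\text{ live}]=\mathbb E[\Psi(w,\Gamma);\,\Gamma\text{ live}].$$

*Proof.* Fix a live $a$. We have $A(x)=a$ if and only if each $y^a_j(x)$ is positive exactly on $a_j$. Almost surely these vectors have no zero coordinate. Hence exactly one of the $2^{\sum_jd_j}$ sign substitutions makes $A(x)=a$. Every substitution preserves $\Psi$ and the law of $w$, so
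$$\mathbb E[\Psi(w,a);A(x)=a]=2^{-\sum_jd_j}\,\mathbb E\Psi(w,a).$$
Sum over live $a$. ∎

Choose $\alpha\in(0,1/K]$, then $\lambda$, then $\beta\in(0,\lambda/2]$, so that
$$\alpha\log\frac{eK}{\alpha}\le\frac{\log2}{2K^2},\qquad\lambda=\frac{\alpha}{32K},\qquad2\beta\log\frac{eK}{2\beta}\le\frac{\alpha\lambda}{8}.$$
Call $a$ *thick* if $|a_j|\ge\alpha d$ for all $j$. By regularity,
$$\mathbb P(\Gamma\text{ is not thick})\le L\,2^{-d_{\min}}(eK/\alpha)^{\alpha d}\le2^{-d/(2K^2)}.\tag{5}$$
By Lemma 1, the same bound holds for $A(x)$.

We first show that two fixed inputs have similar patterns.

**Lemma 2.** *Let $x,x'\ne0$. With probability at least $1-Ce^{-ck}-Ce^{-cd}$,*
$$\sum_{i\le j}|A_i(x)\triangle A_i(x')|\le\beta jd\qquad\text{for all }k\le j\le L.$$

*Proof.* Let $\theta_j$ be the angle between $f_j(x)$ and $f_j(x')$, with $\theta_j=0$ if either vector vanishes. Let $N_j=|A_j(x)\triangle A_j(x')|$ if both inputs to layer $j$ are nonzero, and $N_j=0$ otherwise. Given the earlier layers, $N_j$ has mean $d_j\theta_{j-1}/\pi$.

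Apply one layer to two unit vectors at angle $\theta$. The squared norms of the outputs have mean $1$. Their inner product has mean [12]
$$\kappa(\theta)=\cos\theta+\phi(\theta),\qquad\phi(\theta)=\frac{\sin\theta-\theta\cos\theta}{\pi}.$$
All three variances are at most $C/d$. Therefore, uniformly in the past,
$$\mathbb E\big[\,|\cos\theta_j-\kappa(\theta_{j-1})|\ \big|\ w_1,\dots,w_{j-1}\big]=o(1).\tag{6}$$

The function $\phi$ is continuous and positive on $(0,\pi]$. Hence there is $M=M(K)$ with $K\theta/\pi\le\beta/4+M\phi(\theta)$ on $[0,\pi]$. The variables
$$Y_j=N_j/d-M(\cos\theta_j-\cos\theta_{j-1})$$
are bounded by $K+2M$ in absolute value. For large $d$ their conditional means are at most $\beta/2$.

By Azuma's inequality, $\sum_{i\le j}Y_i\le3\beta j/4$ except with probability $e^{-cj}$. In that case
$$\sum_{i\le j}N_i/d\le3\beta j/4+2M\le\beta j$$
for large $j$. Take a union bound over $j\ge k$, and use (5) to exclude vanishing vectors. ∎

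Next we describe how two inputs can have the same output. For patterns $a,a'$, define the subspace
$$V_j(a,a')=\big\{v\in\mathbb R^{d_j}:\ J^a_{j\to L}v\in\operatorname{range}(J^a_{j\to L}-J^{a'}_{j\to L})\big\}.$$
Suppose that $x$ and $b$ have patterns $a$ and $a'$, and that $f_L(x)=f_L(b)$. Then
$$J^a_{j\to L}\big(f_j(b)-f_j(x)\big)=(J^a_{j\to L}-J^{a'}_{j\to L})f_j(b),$$
and so
$$f_j(b)-f_j(x)\in V_j(a,a').\tag{7}$$
Changing one unit of a pattern changes $J_{j\to L}$ by a matrix of rank at most one. Thus
$$\operatorname{codim}V_j(a,a')\ge\operatorname{rank}J^a_{j\to L}-\sum_{i>j}|a_i\triangle a'_i|.\tag{8}$$
For fixed $a$, the rank in (8) is almost surely $\min(d_j,|a_{j+1}|,\dots,|a_L|)$, since it is the rank of a product of independent Gaussian matrices.

Let $\mathcal F_j$ be the family of patterns $F$ satisfying
$$\sum_{i\le j}|F_i|\le2\beta jd,\qquad|F_i|\le3d/i^2\ \text{ for all }i>j.$$
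Counting subsets gives
$$|\mathcal F_j|\le\exp\Big(\frac{\alpha\lambda jd}{8}+\tau_jd\Big),\qquad\tau_j=\sum_{i>j}\frac3{i^2}\log\frac{eKi^2}{3}.\tag{9}$$
The series converges, so this bound does not depend on $L$, and $\tau_j\to0$.

Call $(x,a)$ *$k$-good* if $\|x\|\in[\frac12,2]$, the pattern $a$ is thick, and the following hold for all $k\le j\le L$.

- **(G1)** At most $d/j^2$ coordinates of $y^a_j(x)$ have absolute value at most $e^{-\beta j}/\sqrt d$.
- **(G2)** If $F\in\mathcal F_j$, $\|b\|\le2$, and $v=J_j^{a\triangle F}b-J^a_jx$ lies in $V_j(a,a\triangle F)$, then $\|v\|\le e^{-\lambda j}$.

**Lemma 3.** *Let $\|x\|\in[\frac12,2]$. Each of $(x,\Gamma)$ and $(x,A(x))$ is $k$-good with probability at least $1-Ce^{-ck}-Ce^{-cd}$.*

*Proof.* A sign substitution multiplies $y_j^a$, $v$ and $V_j$ by $O_j$, so goodness is sign-invariant. By Lemma 1 it suffices to treat $\Gamma$. Thickness follows from (5).

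*Condition (G1).* The variable $\|J^\Gamma_jx\|^2/\|x\|^2$ is distributed as a product of independent variables $Q_i=(2/d_i)\chi^2_{B_i}$, $i\le j$. Each $Q_i$ tends to $1$ in probability as $d\to\infty$.

By convexity, $\mathbb E(\chi^2_m/m)^{-1/3}\le\mathbb E(\chi_1^2)^{-1/3}<\infty$ for all $m\ge1$. Also $\mathbb E[d_i/B_i;B_i\ge1]\le4$. Hence $\mathbb E[Q_i^{-1/3};Q_i>0]\le C$. Uniform integrability then gives $\mathbb E[Q_i^{-1/4};Q_i>0]\le e^{\beta/8}$ for large $d$. By Markov's inequality,
$$\mathbb P\big(0<\|J^\Gamma_{j-1}x\|<e^{-\beta j/2}\big)\le\sqrt2\,e^{-\beta j/8}.$$

This norm is almost surely nonzero when $\Gamma$ is thick. Given that it is at least $e^{-\beta j/2}$, each coordinate of $y^\Gamma_j(x)$ is conditionally Gaussian with variance at least $2e^{-\beta j}/(Kd)$. The expected number of coordinates counted in (G1) is then at most $Cde^{-\beta j/2}$. Thus (G1) fails at layer $j$, with $\Gamma$ thick, with probability at most $\sqrt2e^{-\beta j/8}+Cj^2e^{-\beta j/2}$. These probabilities sum over $j\ge k$ to at most $Ce^{-ck}$.

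*Condition (G2).* The case $j=L$ is trivial because $V_L=\{0\}$. Fix $j<L$ and $F\in\mathcal F_j$. Put $J=J_j^{\Gamma\triangle F}$ and $\delta=e^{-2\lambda j}$.

We begin by covering the image under $J$ of the ball of radius $2$. Take a maximal $1$-separated subset $\mathcal N$ of this ball for the norm $(\|u\|^2+\delta^{-2}\|Ju\|^2)^{1/2}$. For every $b$ in the ball, there is $b_0\in\mathcal N$ with $\|Jb-Jb_0\|\le\delta$. The open balls of radius $1/2$ in the new norm around $\mathcal N$ are disjoint and lie in the Euclidean ball of radius $5/2$. Comparing volumes,
$$|\mathcal N|\le5^d\det(\mathrm{Id}+\delta^{-2}J^\top J)^{1/2}.$$

The pattern $a=\Gamma\triangle F$ is uniform. For a fixed matrix $X$ with $m$ columns and $X'=[a_i]w_iX$, the Cauchy–Binet formula gives
$$\mathbb E\det(X'^\top X')=\binom{d_i}{m}2^{-m}\,m!\Big(\frac2{d_i}\Big)^m\det(X^\top X)\le e^{-m(m-1)/(2Kd)}\det(X^\top X).$$
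Expand the determinant in principal minors and apply this estimate at each layer:
$$\mathbb E\det(\mathrm{Id}+\delta^{-2}J^\top J)\le\sum_{m=0}^d\binom dm\exp\Big(j\Big[4\lambda m-\frac{m^2}{2Kd}+\frac12\Big]\Big)\le2^de^{8K\lambda^2jd+j/2}.$$
Since $4K\lambda^2=\alpha\lambda/8$, Jensen's inequality yields
$$\mathbb E|\mathcal N|\le C^d\exp(\alpha\lambda jd/8+j/4).\tag{10}$$

Now condition on a thick $\Gamma$ and on $w_1,\dots,w_j$. This fixes $\mathcal N$. The subspace $V=V_j(\Gamma,\Gamma\triangle F)$ has a rotation-invariant law, because the law of $w_{j+1}$ is invariant under right multiplication by orthogonal matrices. By (8), its codimension is at least $\alpha d-3d/j\ge\alpha d/2$.

For a uniform subspace $V\subset\mathbb R^N$ of codimension $m$ and a fixed $u\ne0$,
$$\mathbb P\big(\operatorname{dist}(u,V)\le\epsilon\|u\|\big)\le2^{N/2}\epsilon^m.\tag{11}$$
To see this, fix $V$ and instead take $u$ uniform in the unit ball $\mathbb B^N$. The event forces $u\in(\epsilon\mathbb B^m)\times\mathbb B^{N-m}$, and $\mathbb B^m\times\mathbb B^{N-m}\subset\sqrt2\,\mathbb B^N$.

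Suppose that some $b$ violates (G2) for this $F$. Then, for some $b_0\in\mathcal N$, the vector $u=Jb_0-J_j^\Gamma x$ is within $\delta$ of $V$ and has norm at least $e^{-\lambda j}/2$. For each $b_0$, (11) with $\epsilon=2e^{-\lambda j}\le1$ bounds the conditional probability of this by $C^de^{-\alpha\lambda jd/2}$.

Combining this with (9) and (10), condition (G2) fails at layer $j$, with $\Gamma$ thick, with probability at most
$$\exp(Cd-\alpha\lambda jd/4+j/4).$$
For large $k$ and $d$, these probabilities sum over $j\ge k$ to at most $Ce^{-ck}$. ∎

We can now prove Theorem 1. Fix a unit vector $x^\circ$. Since $Z$ is independent of $w$, Lemma 2 applies to $(Z,x^\circ)$ and Lemma 3 applies to $(Z,A(Z))$. Their conclusions are events of $(w,Z)$, so they have the same probabilities for $(w,Z')$. With the probability stated in the theorem, all four conclusions hold.

On this event let $F=A(Z)\triangle A(Z')$. Comparing both patterns with $A(x^\circ)$ gives $\sum_{i\le j}|F_i|\le2\beta jd$ for all $k\le j\le L$.

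We argue by downward induction on $j$, from $L$ to $k$. Assume that $|F_i|\le3d/i^2$ for all $i>j$, which is void for $j=L$. Then $F\in\mathcal F_j$. By (7) and (G2) with $b=Z'$,
$$\|f_j(Z')-f_j(Z)\|\le e^{-\lambda j}.$$
At a unit of $F_j$, one of the two outputs is zero and the other equals its pre-activation. By (G1) for both inputs, the outputs differ by more than $e^{-\beta j}/\sqrt d$ at all but $2d/j^2$ of these units. Hence
$$|F_j|\le\frac{2d}{j^2}+de^{-2(\lambda-\beta)j}\le\frac{3d}{j^2},$$
since $\beta\le\lambda/2$ and $j$ is large. This completes the induction. ∎

### 6.2 Proof of Theorem 2

Fix $\gamma\in(0,1)$. Choose $k$ so large that $\tau_k\le\gamma/2$ and all the terms $Ce^{-ck}$ used below are at most $\gamma$. Choose $\gamma'\in(0,\gamma/2]$ with $\gamma'\log(eKk/\gamma')\le\gamma/2$. Let $\mathcal G$ be the family of patterns $F$ such that
$$\sum_{j\le k}|F_j|\le\gamma'd,\qquad|F_j|\le3d/j^2\ \text{ for all }j>k.$$
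Then $|\mathcal G|\le e^{\gamma d}$, and every $F\in\mathcal G$ has $|F|\le\gamma d$.

**The first $k$ layers.** Consider either the ReLU network or the gated network. We claim that, for small enough $s_0$ and large $d$, the following holds with probability at least $1-\gamma$ whenever $s\le s_0$:

> $(\ast)$ For every $b$ with $\|b-Z\|\le4s$, the pre-activations at $b$ and at $Z$ have different signs at no more than $\gamma'd$ units of the first $k$ layers.

With probability $1-o(1)$, the pre-activation vectors of these layers are $C^k$-Lipschitz functions of the input. In each layer, at most $16C^{2k}sd$ coordinates can then move by more than $\sqrt{s/d}$.

With probability $1-o(1)$, the input that $Z$ produces at each of these layers has norm at least $1/2$. Given such an input, the expected number of pre-activations of absolute value at most $\sqrt{s/d}$ is at most $C\sqrt s\,d$. A sign change requires a coordinate of one of these two kinds. Markov's inequality proves the claim, with $s_0$ depending only on $K$ and $\gamma$.

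For the rest of the proof, let $P_a$ be the orthogonal projection onto $(\ker J_L^a)^\perp$. It is sign-invariant and vanishes if $a$ is not live. Put $U=P_{A(Z)}g$. Lemma 1, applied conditionally on $g$, gives
$$\mathbb E\|U\|^2=\mathbb E\operatorname{rank}J_L^\Gamma=d\,r_L,\qquad\mathbb E\|g-U\|^2=d(1-r_L).\tag{12}$$

**Lower bound.** We show that the output nearly determines $U$. The space $V_0(a,a')$ is symmetric in $a$ and $a'$, and it contains both $\ker J_L^a$ and $\ker J_L^{a'}$. Let $\Pi_{a,F}$ be the orthogonal projection onto $V_0(a,a\triangle F)\cap(\ker J^a_L)^\perp$. Its rank is at most $|F|$ by (8). Define
$$M(a,g)=\max_{F\in\mathcal G}\|\Pi_{a,F}\,g\|^2.$$
Since $g$ is independent of $(w,\Gamma)$, we have $\mathbb Ee^{M(\Gamma,g)/4}\le e^{\gamma d}2^{\gamma d/2}$. The function $M$ is sign-invariant and vanishes when $a$ is not live. Jensen's inequality and Lemma 1 give
$$\mathbb EM(A(Z),g)\le6\gamma d.$$

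Let $Z'$ be a replica, with associated vectors $g'$ and $U'$, and let $F=A(Z)\triangle A(Z')$. With probability $1-o(1)$, we have $\|Z-Z'\|\le4s$ and $\|Z\|\in[\frac12,2]$. By $(\ast)$ and Theorem 1, $\mathbb P(F\notin\mathcal G)\le C\gamma$.

Let $V=V_0(A(Z),A(Z'))$. By (7), $g-g'\in V$, so $g$ and $g'$ have the same projection onto $V^\perp$. Therefore
$$U-U'=\Pi_{A(Z),F}\,g-\Pi_{A(Z'),F}\,g'.$$
On the event $F\notin\mathcal G$, use $\|U-U'\|\le\|g\|+\|g'\|$ and the Cauchy–Schwarz inequality. Altogether,
$$\mathbb E\|U-U'\|^2\le24\gamma d+C\sqrt\gamma\,d.$$
Now estimate $g$ by $\mathbb E[U\mid w,f_L(Z)]$. By (4), (12) and the triangle inequality,
$$\sqrt{1-\rho_L}\le\sqrt{1-r_L}+C\gamma^{1/4}.$$
Hence $\rho_L\ge r_L-C\gamma^{1/4}$.

**Upper bound.** We show that revealing the whole pattern adds little to $U$. For a pattern $a$ and a fresh standard Gaussian vector $\xi$, put
$$g''=P_ag+(\mathrm{Id}-P_a)\xi,\qquad Z''=\mu+sg''/\sqrt d.$$
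Let $q(w,a,g)$ be the probability over $\xi$ that $y^a_j(Z'')$ and $y_j^a(Z)$ have the same signs for all $j$. This quantity is sign-invariant.

First take $a=\Gamma$. Given $(w,\Gamma,P_\Gamma g)$, the vectors $g$ and $g''$ are independent and identically distributed, and $J^\Gamma_LZ=J_L^\Gamma Z''$. With probability at least $1-C\gamma$, all of the following hold:

- the pair $(Z,\Gamma)$ is $k$-good, and $(\ast)$ holds;
- $\|Z''\|\le2$ and $\|Z''-Z\|\le4s$;
- $\|w_j\|\le j$ for all $j>k$.

On this event, (G2) with $F=\emptyset$ gives $\|J_j^\Gamma(Z''-Z)\|\le e^{-\lambda j}$ for $j\ge k$. By (G1), the number of sign changes in a layer $j>k$ is at most
$$d/j^2+dj^2e^{2\beta j-2\lambda(j-1)}\le3d/j^2,$$
provided that $k$ was chosen large enough. So the set of all sign changes belongs to $\mathcal G$.

Condition on $(w,\Gamma,g'')$ with $\Gamma$ live. Then $q$ is the conditional probability of the sign vector that $Z$ actually takes. At most $|\mathcal G|$ sign vectors differ from that of $Z''$ on a set in $\mathcal G$. Those among them of probability below $e^{-2\gamma d}$ have total probability at most $e^{-\gamma d}$. Thus, for large $d$,
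$$\mathbb P\big(\Gamma\text{ is live and }q(w,\Gamma,g)\ge e^{-2\gamma d}\big)\ge1-C\gamma.\tag{13}$$
By Lemma 1, (13) also holds with $A(Z)$ in place of $\Gamma$.

Return to the ReLU network and condition on $\mathcal H=(w,A(Z),U)$, which determines $f_L(Z)$. If $A(Z)$ is live, then $g-U$ is a standard Gaussian vector in $\ker J_L^{A(Z)}$ conditioned on a set of probability $q$. Its mean $m$ satisfies
$$e^{\|m\|^2}\le\mathbb E\big[e^{\langle m,g-U\rangle}\mid\mathcal H\big]\le e^{\|m\|^2/2}/q,$$
so $\|m\|^2\le2\log(1/q)$. On the exceptional event of (13), use $\|m\|^2\le\mathbb E[\|g\|^2\mid\mathcal H]$ and the Cauchy–Schwarz inequality. Since $m$ is orthogonal to $U$,
$$d\rho_L\le\mathbb E\big\|\mathbb E[g\mid\mathcal H]\big\|^2\le d\,r_L+4\gamma d+C\sqrt\gamma\,d.$$

Taking $\gamma$ small in terms of $\varepsilon$ and $K$ proves both bounds. ∎

### 6.3 Proof of Theorem 3

By (5), $r_L\ge\alpha-o(1)$. Theorem 2 with $\varepsilon=\alpha/2$ therefore settles all $s\le s_0$, where $s_0=s_0(K)$. Assume that $s>s_0$.

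We will compare the error in recovering $f_k(Z)$, which is exponentially small in $k$, with the correlation between $f_k(Z)$ and $g$, which decays more slowly. Fix $k$, to be chosen in terms of $K$. We may assume that $L\ge k$. Indeed, appending layers of width $d_L$ up to depth $k$ cannot increase $\rho_L$, and it preserves regularity for large $d$.

Write $Y=f_k(Z)$ and $\hat Y=\mathbb E[Y\mid w,f_L(Z)]$. Layer $j$ multiplies the fourth moment of the norm by $1+5/d_j$, so $\mathbb E\|Y\|^4=1+o(1)$. Theorem 1, (4) and the Cauchy–Schwarz inequality give
$$\mathbb E\|Y-\hat Y\|^2\le Ce^{-ck}+o(1).\tag{14}$$

Let $\bar J=\mathbb E[J_k^{A(Z)}\mid w]$ and $\Lambda_j=\prod_{i\le j}\|w_i\|$, so that $\mathbb E\Lambda_j^4\le C^j$. We estimate $\bar J$ by the recursion used for the neural tangent kernel [15].

Take a copy $Z^\circ$ of $Z$ independent of $(w,Z)$. Let $\theta_j$ be the angle between $f_j(Z)$ and $f_j(Z^\circ)$, and put
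$$X_j=\frac1d\big\langle J_j^{A(Z)},J_j^{A(Z^\circ)}\big\rangle_F .$$
Then $X_0=1$, $|X_j|\le\Lambda_j^2$, and $\mathbb E\|\bar J\|_F^2=d\,\mathbb EX_k$. For a standard Gaussian vector $u$ and nonzero $z,z'$ at angle $\theta$,
$$\mathbb E\big[uu^\top;\ \langle u,z\rangle>0,\ \langle u,z'\rangle>0\big]=\frac{\pi-\theta}{2\pi}\,\mathrm{Id}+\Xi,$$
where $\Xi$ is supported on the span of $z,z'$ and has norm at most $1$. Summing over the rows of $w_j$ gives
$$\Big|\mathbb E[X_j\mid Z,Z^\circ,w_1,\dots,w_{j-1}]-\Big(1-\frac{\theta_{j-1}}{\pi}\Big)X_{j-1}\Big|\le\frac{4\Lambda_{j-1}^2}{d}.$$

Define $\cos\vartheta_0=1-s^2$ and $\cos\vartheta_{j+1}=\kappa(\vartheta_j)$. By (6), $\theta_j-\vartheta_j\to0$ in probability for each fixed $j$, uniformly in $s$. Induction gives
$$\mathbb EX_k=\prod_{j<k}(1-\vartheta_j/\pi)+o(1).$$
The function $\kappa$ is decreasing, and $\kappa(\theta)>\cos\theta$ for $\theta>0$. So $(\vartheta_j)$ is dominated by the sequence $(\vartheta_j^*)$ started at $\pi/2$, which decreases to zero. Consequently
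$$\frac1d\,\mathbb E\|\bar J\|_F^2\ge p_k-o(1),\qquad p_k=\prod_{j<k}(1-\vartheta^*_j/\pi),\qquad\lim_{k\to\infty}p_k^{1/k}=1.\tag{15}$$

Gaussian integration by parts and the tower property give
$$\frac{s}{\sqrt d}\,\bar J=\mathbb E[Yg^\top\mid w]=\mathbb E[(Y-\hat Y)g^\top\mid w]+\mathbb E[Y\hat g^\top\mid w].$$
By Bessel's inequality, the first term on the right has squared Frobenius norm at most $\mathbb E[\|Y-\hat Y\|^2\mid w]$.

For the second term, the Gaussian Poincaré inequality gives $\operatorname{Cov}(Y\mid w)\preceq(s^2\Lambda_k^2/d)\,\mathrm{Id}$. Also $\mathbb E[\hat g\mid w]=0$. Applying the Cauchy–Schwarz inequality to each column bounds its squared Frobenius norm by $s^2\Lambda_k^2\rho(w)$, where $\rho(w)=\mathbb E[\|\hat g\|^2\mid w]/d\le1$. Finally, $\mathbb E[\Lambda_k^2\rho(w)]\le C^k\sqrt{\rho_L}$.

Taking expectations and using (14) and (15), we obtain
$$p_k\le2Cs_0^{-2}e^{-ck}+2C^k\sqrt{\rho_L}+o(1).$$
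By (15), we can choose $k=k(K)$ so that the first term on the right is at most $p_k/4$. For large $d$ it follows that $\rho_L\ge\big(p_k/(4C^k)\big)^2$. ∎

### 6.4 Proof of Corollary 1

Let $g^{(i)}$ be the Gaussian vector of $Z_i$, and put $\bar g=n^{-1/2}\sum_ig^{(i)}$. Take $h=\sqrt t\,\bar g+\xi$, where $\xi$ is an independent standard Gaussian vector. Then $I(S;W)=I(S;h)=\frac d2\log(1+t)$.

Given $w$, the examples are independent. The minimum mean square error in estimating $\bar g$ from $(w,T_L)$ is therefore $d(1-\rho_L)$. Since the Gaussian maximizes entropy at a given variance,
$$I(T_L;h\mid w)\ge\frac d2\log\frac{1+t}{1+t(1-\rho_L)}\ge\frac d2\cdot\frac{t\rho_L}{1+t}\ge\frac{\rho_L}{1+t}\,I(S;W).$$
The law of $(S,h)$ does not depend on $w$. Multiplying the layerwise inequalities that define the $\eta_k$ and averaging over $w$ thus gives $I(T_L;h\mid w)\le\eta^LI(S;W)$. ∎

### 6.5 Proof of Theorem 4

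With $\bar g$ and $\xi$ as in 6.4, let $h_j=\operatorname{sign}(t\bar g_j+\xi_j)$. Put $\psi(y)=2\Phi(y)-1$, where $\Phi$ is the standard normal distribution function. Then
$$|\psi(y)|\le\sqrt{2/\pi}\,|y|,\qquad\big|\psi(y)-\sqrt{2/\pi}\,y\big|\le\sqrt{2/\pi}\,|y|^3/6.$$
A random sign of mean $u$ has relative entropy between $u^2/2$ and $u^2/2+u^4/4$ with respect to a fair sign. The coordinates are independent and $\mathbb E[h_j\mid S]=\psi(t\bar g_j)$. Hence $I(S;W)=\Theta(t^2d)$ and
$$I(S;W)\le dt^2(1+t^2)/\pi.\tag{16}$$

Consider first the unbounded loss $\ell_0(W,Z)=-\langle h,\hat g\rangle/\sqrt d$, which is a function of $(w,h,f_L(Z))$. For fixed $W$ it is a conditional expectation of a standard Gaussian variable. It therefore has mean zero and is $1$-sub-Gaussian by Jensen's inequality.

We have $\mathbb E[h_j\mid w,g^{(1)}]=\psi(\omega g^{(1)}_j)$, where $\omega=t/\sqrt{n+t^2(n-1)}$. Moreover, $\mathbb E\langle g,\hat g\rangle=d\rho_L$, and $\mathbb E|g_j^3\hat g_j|\le3$ by the Hölder and Jensen inequalities. The generalization error for $\ell_0$ is thus
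$$G_0=\frac1{\sqrt d}\sum_{j=1}^d\mathbb E[\psi(\omega g_j)\hat g_j]\ge\sqrt{\frac{2d}{\pi}}\;\omega\Big(\rho_L-\frac{\omega^2}{2}\Big).$$
Since $t/\sqrt{n(1+t^2)}\le\omega\le t$, inequality (16) gives
$$G_0\ge\frac{\rho_L-t^2/2}{1+t^2}\sqrt{\frac{2I(S;W)}n}\ge\Big(\rho_L-\frac{3t^2}2\Big)\sqrt{\frac{2I(S;W)}n}.$$

Now let $\ell=M+\max(-M,\min(\ell_0,M))$, which is bounded and nonnegative. Its generalization error tends to $G_0$ as $M\to\infty$, so a large $M$ gives the stated inequality.

It remains to check the sub-Gaussian constant. Write $\ell_0=X+Y$ with $X=\ell-\mathbb E\ell$. Both $X$ and $Y$ are centered nondecreasing functions of $\ell_0$. For $\varphi(x)=e^{ux}$ with $u\in\mathbb R$, convexity and Chebyshev's association inequality give
$$\mathbb E\varphi(\ell_0)\ge\mathbb E\varphi(X)+\mathbb E[\varphi'(X)Y]\ge\mathbb E\varphi(X).$$
Thus $\ell$ is $1$-sub-Gaussian for fixed $W$. The same argument applies when only $w$ is fixed and $h$ and $Z$ are drawn independently, which is the form of the assumption in [1]. ∎

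### 6.6 Proof of Proposition 1

For every $z$, we have $\mathbb P(f_L(z)\ne0)\le(1-2^{-d})^L$. Hence any two output laws of the channel $z\mapsto(w,f_L(z))$ are within total variation distance $\delta=2(1-2^{-d})^L$.

The relative entropy contraction coefficient of a channel is at most the largest total variation distance between its output laws; see [17]. Since $w$ is independent of $(h,Z_i)$, it follows that
$$I(h;f_L(Z_i)\mid w)\le\delta\,I(h;Z_i).$$
Apply (1) to each example separately, conditionally on $w$, as in [1, 18]. By Jensen's inequality,
$$|G|\le\frac1n\sum_{i=1}^n\sqrt{2\sigma^2I(h;f_L(Z_i)\mid w)}\le\sqrt{\frac{2\sigma^2\delta}{n}\sum_{i=1}^nI(h;Z_i)}.$$
Independence of the examples gives $\sum_iI(h;Z_i)\le I(S;h)=I(S;W)$. ∎

## 7 Conclusions

We have shown that a random ReLU network keeps a constant fraction of the variance of a Gaussian input up to depth exponential in its width. Over the same range, the mutual information bound on the generalization error can be attained up to a constant. Three points follow.

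1. Strict information loss in each layer does not imply exponential decay with depth. For data of small spread, the total loss is set by the layer with the fewest active units.
2. The exact value of $\rho_L$ for centered data at large depth remains open. Theorem 3 gives only its order.
3. The proof uses the sign symmetry of individual units and the rotation invariance of the weights. Extending it to shared weights and max-pooling requires replacements for both.
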